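\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[T1]{fontenc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\detV}{{\det}_V}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\begin{document}
\title{The Implicit Bias of Deep Linear Discriminant Analysis Rules Out Benign Overfitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Deep LDA Rules Out Benign Overfitting}
\institute{}
\maketitle

\begin{abstract}
Gradient flow on the scale-invariant Deep LDA objective is known to obey a conservation law on diagonal linear networks. That law does not say which classifier is selected or how it generalizes. We answer both questions for two classes. After proving global convergence and identifying the implicit regularizer, we show that benign overfitting is impossible from a Gaussian initialization. This holds for every depth $L$, every initialization scale, every dimension and every input distribution. If labels are flipped with probability $\eta\in(0,1/2)$, then with high probability a run that reaches zero loss exceeds the Bayes error by at least $(1-2\eta)e^{-C_L/\eta}$, however large the sample is. The order of the exponent is optimal at every depth.
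\end{abstract}

\section{Introduction}
An overparameterized network can fit its training set in many ways, and ``Implicit Bias'' is the choice that gradient methods make among them. It is studied mainly in order to explain generalization. For square and exponential-tailed losses the explanation extends to noisy labels. On suitable high-dimensional data, the selected solution fits every wrong label and still approaches the Bayes error. This is called benign overfitting.

Deep Linear Discriminant Analysis (Deep LDA) \cite{Dorfer} trains a network on Fisher's criterion \cite{Fisher}. Jiawen Li \cite{Li} showed that this objective conserves the quasi-norm $\|w\|_{2/L}$ on a balanced diagonal network, and suggested that the law could reduce the need for explicit regularization. We determine where the flow ends (Theorem~\ref{thm:bias}) and find that, under label noise, the conservation law is harmful. Our main result, Theorem~\ref{thm:main}, says that \textbf{Deep LDA on a Gaussian-initialized diagonal network reproduces the label noise that it memorizes, whatever the data distribution}. Theorem~\ref{thm:exact} shows that the bound has the right order. On data where least squares overfits benignly, Deep LDA has exactly twice the limiting squared error.

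\section{Literature Review}
Soudry and co-authors \cite{Soudry} showed that logistic regression converges in direction to the maximum-margin classifier. For the square loss, Gunasekar's and Woodworth's groups \cite{Gunasekar,Woodworth} described the limit as a Bregman projection, which on diagonal networks is tuned by the initialization scale. Zhiyuan Li and co-authors \cite{Commuting} traced this to commuting vector fields, and we use their construction. A scale-invariant loss removes this tuning parameter, and weight decay only changes its clock \cite{LiArora}. Besides \cite{Li}, the closest work on such losses is that of Cao's group \cite{Cao}. They proved that a batch-normalized linear model converges to a classifier with equal margins on all training points, a state that statisticians call data piling \cite{AhnMarron}.

Benign overfitting has been proved for least squares \cite{Bartlett}, maximum-margin classifiers \cite{ChatterjiLong} and two-layer networks \cite{Frei}. Known negative results for real-valued models concern particular regimes, such as fixed input dimension \cite{RakhlinZhai,Karhadkar} or mild overparameterization \cite{Wen}. Advani and Saxe \cite{Advani} showed that large initial weights hurt least squares, but there a small initialization is a cure. Closest in generality to our theorem are the results of Manoj and Srebro \cite{Manoj} and Harel's group \cite{Harel}. They prove non-benign (tempered) overfitting for shortest programs and for minimal or random binary-weight networks, by bounding the information in a discrete hypothesis. That route is unavailable for the limit of a gradient flow, which satisfies real equations in the data exactly. We know of no earlier lower bound for gradient-trained networks that is uniform over all distributions, dimensions and initialization scales.

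Our counting argument adapts the sampling method of computational geometry \cite{ClarksonShor,GartnerWelzl,WagnerWelzl}. The idea of keeping the half of the multipliers that have a common sign comes from Seidel's proof of the asymptotic upper bound theorem \cite{Seidel}.

\section{Methodology}
We first show that training moves on a level set of a convex function, which determines the limit. We then show that the Gaussian initialization is the Gibbs measure of that same function. This lets us redraw the initial point close to the trained one, at a cost in probability that is only exponential in the sample size. Seen from the new point, many noisy examples are active constraints of a convex program. If fresh noisy examples almost never violated such constraints, this event would be far less likely than that cost allows.

\subsection{Theoretical Assumptions}
\noindent 1. \textbf{Two Classes}: The sample is $(x_j,y_j)\in\R^d\times\{\pm1\}$, $j\le n$. When both labels occur, let $\bar x_\pm$ be the class means, $\Delta=\bar x_+-\bar x_-$, $S_b=\Delta\Delta^\top$ and $S_w=\sum_j(x_j-\bar x_{y_j})(x_j-\bar x_{y_j})^\top$. For $\ip w\Delta\ne0$, the loss and the \emph{score} are
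\begin{equation}
\cL(w)=\frac{w^\top S_ww}{w^\top S_bw},\qquad
f_w(x)=\frac{\ip{w}{2x-\bar x_+-\bar x_-}}{\ip w\Delta}.
\end{equation}
The classifier $\sign f_w$ picks the nearer projected class mean. We have $\cL(w)=0$ exactly when $f_w(x_j)=y_j$ for all $j$. If such a $w$ exists, the sample is \emph{collapsible}. Affinely independent inputs with both labels are always collapsible.

\smallskip\noindent 2. \textbf{Diagonal Network and Gradient Flow}: The parameter is $u=(u_1,\dots,u_d)$ with $u_i\in\R^L$, $L\ge1$. The weights are $w_i(u)=p(u_i)$, where $p(a)=\prod_{k=1}^La^{(k)}$, and $\dot u=-\nabla_u\cL(w(u))$. Weight decay $\omega>0$ gives the same limiting score, because $e^{\omega t}u$ then follows this flow at speed $e^{2\omega t}$.

\smallskip\noindent 3. \textbf{Gaussian Initialization}: In the statistical results the examples are i.i.d. The initial entries $u_i^{(k)}$ are i.i.d.\ $N(0,\sigma^2)$ and independent of the sample, with any $\sigma>0$.

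\smallskip
Nothing is assumed about the law of $(x,y)$, so $x$ may come from any fixed nonlinear feature map. The letter $C$ denotes positive constants that depend only on $L$ and may change from line to line. We write $\Pi$ for the orthogonal projection onto
\[
V=\Big\{\sum_j\lambda_jx_j:\ \sum_j\lambda_j=0\Big\}=\operatorname{range}(S_w+S_b),\qquad m=\dim V\le n .
\]
The gradient
\begin{equation}\label{eq:grad}
\nabla\cL(w)=\frac{2}{\ip w\Delta^2}\big(S_ww-\cL(w)\ip w\Delta\,\Delta\big)
\end{equation}
lies in $V$ and is orthogonal to $w$.

\subsection{Diagonal Linear Networks (DLNs)}
Let $\phi_\tau$ be the maximal flow of the vector field $\nabla p$ on $\R^L$. For $v\in\R^d$ put
\[
T_vu=(\phi_{v_i}(u_i))_{i\le d},\qquad \Psi_u(v)=\tfrac12\|T_vu\|^2,
\]
with $\Psi_u(v)=+\infty$ where $T_vu$ is undefined. The flow property gives $\Psi_{T_{v'}u}(v)=\Psi_u(v+v')$. We also set
\[
\kappa_i(u)=\|\nabla p(u_i)\|^2,\qquad h_i(u)=(1+\|u_i\|)^{2L-2}.
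\]
Call $u$ \emph{generic} if, for each $i$, the numbers $|u_i^{(1)}|,\dots,|u_i^{(L)}|$ are distinct. A Gaussian $u$ is almost surely generic.

\subsubsection{Conservation Lemma for DLNs}
The next lemma shows that the conserved quantity is itself a convex potential. For balanced layers $\|u\|^2=L\sum_i|w_i|^{2/L}$, so part (e) is the unbalanced form of the law in \cite{Li}.

\begin{lemma}\label{lem:cons}
Let $u$ be generic.
\begin{itemize}
\item[(a)] Every $T_vu$ is generic. The function $\Psi_u$ is smooth and strongly convex on an open box, and has compact sublevel sets. Its derivatives are $\nabla\Psi_u(v)=L\,w(T_vu)$ and $\nabla^2\Psi_u(v)=L\diag\kappa(T_vu)$.
\item[(b)] Each function $\tau\mapsto\|\phi_\tau(u_i)\|$ is convex.
\item[(c)] Each map $T_v$ preserves Lebesgue measure on its domain.
\item[(d)] If $h_i(u)v_i^2\le1$ for all $i$, then
$\Psi_u(v)\le\Psi_u(0)+L\ip{w(u)}v+\frac L2\sum_ih_i(u)v_i^2$.
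\item[(e)] The gradient flow from $u$ is $T_{v(t)}u$, where $v(t)=-\int_0^t\nabla\cL(w(t'))\,dt'\in V$. Moreover $\Psi_u(v(t))=\Psi_u(0)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $a=\phi_\tau(u_i)$ and $\psi(\tau)=\frac12\|a\|^2$. For every $k$ we have $\frac{d}{d\tau}(a^{(k)})^2=2p(a)$. So differences of squares are conserved, $\psi'=Lp(a)$ and $\psi''=L\|\nabla p(a)\|^2$. All entries of $a$ except the smallest in modulus therefore stay away from zero. Hence $\|\nabla p(a)\|^2$ has a positive lower bound that depends only on $u_i$. It follows that $\psi\to\infty$ at an infinite end of the maximal interval. The same holds at a finite end, where the solution leaves every compact set. This proves (a).

Part (b) is clear for $L=1$. For $L\ge2$ we have $\psi>0$, and Cauchy--Schwarz gives $2\psi\psi''\ge L\ip a{\nabla p(a)}^2\ge(\psi')^2$. So $\sqrt\psi$ is convex. Part (c) holds because $p$ is multilinear, so $\nabla p$ has zero divergence.

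For (d), note that $\|\nabla p(a)\|\le\|a\|^{L-1}$. Within distance $1$ of $u_i$ the speed is thus at most $h_i^{1/2}$. For $|\tau|\le h_i^{-1/2}$ the solution stays in that ball, and $\psi''\le Lh_i$.

Finally, $\dot u_i=-\partial_i\cL(w)\,\nabla p(u_i)$ is a time change of $\phi$, and $\frac d{dt}\frac12\|u\|^2=-L\ip w{\nabla\cL(w)}=0$. \qed
\end{proof}

We will use strict convexity in the following form. For $v$ in the domain of $\Psi_u$,
\begin{equation}\label{eq:strict}
\tilde v\ne v,\quad\Psi_u(\tilde v)\le\Psi_u(v)\quad\Longrightarrow\quad\ip{w(T_vu)}{\tilde v-v}<0 .
\end{equation}

\subsection{Implicit Bias in Deep LDA}
Suppose $\Delta\neq0$. Since $S_w+S_b$ is positive definite on $V$, a unique $w_F\in V$ minimizes $w^\top S_ww$ subject to $\ip w\Delta=1$. The global minimizers of $\cL$ are the vectors with $\Pi w=\ip w\Delta\,w_F\ne0$. The choice among them is governed by the convex body
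\[
K_u=\{v\in\R^d:\Psi_u(v)\le\Psi_u(0)\}
\quad\text{and its support function}\quad
\mathcal R_u(w)=\max_{v\in K_u}\ip vw .
\]

\begin{theorem}\label{thm:bias}
Let $u$ be generic with $s=\sign\ip{w(u)}\Delta\ne0$. The gradient flow from $u$ exists for all time. It converges to $T_{v^*}u$, where $v^*$ is the unique maximizer of $s\ip{w_F}v$ over $K_u\cap V$. The limit $w^*=w(T_{v^*}u)$ is a global minimizer of $\cL$. Among the global minimizers with the same value of $\ip w\Delta$, it is the unique minimizer of $\mathcal R_u$.
\end{theorem}
\begin{proof}
The path $v(t)$ lies in the compact set $\Gamma=\{v\in V:\Psi_u(v)=\Psi_u(0)\}$. Since $\Pi w(u)\ne0$, the value $\Psi_u(0)$ is not the minimum of $\Psi_u$ on $V$. So $\Pi w(T_vu)$ does not vanish on $\Gamma$. The loss decreases, hence for some $c>0$
\begin{equation}\label{eq:gap}
c\le w(t)^\top(S_w+S_b)w(t)\le\big(1+\cL(w(0))\big)\ip{w(t)}\Delta^2 .
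\end{equation}
The flow therefore stays in a compact set on which the loss is smooth and $s\ip w\Delta>0$. It is global, and each limit point $T_vu$ is critical.

Because all $\kappa_i>0$, such a point has $\nabla\cL(w)=0$. By eq.~\eqref{eq:grad} this is the Lagrange condition for $w_F$, so $\Pi w$ is a positive multiple of $sw_F$. Eq.~\eqref{eq:strict} then shows that $v$ is the unique maximizer $v^*$, and that $\mathcal R_u(w^*)=\ip{v^*}{w^*}$.

Any competitor has $\Pi w=\Pi w^*$, so $\mathcal R_u(w)\ge\ip{v^*}w=\mathcal R_u(w^*)$. Equality makes $w$ normal to the smooth body $K_u$ at $v^*$. Then $w$ is a multiple of $w^*$, and hence equal to it. \qed
\end{proof}

Appendix~\ref{app:bal} gives the corresponding result, in closed form, for the balanced initialization of \cite{Li}.

Call $u^*$ a \emph{collapsed point} of $u$ if
\[
u^*=T_vu\ \text{ for some }v\in V,\qquad\|u^*\|=\|u\|,\qquad\cL(w(u^*))=0 .
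\]
By eq.~\eqref{eq:strict} there is at most one for each sign of $\ip{w(u^*)}\Delta$. On a collapsible sample, Deep LDA almost surely converges to a collapsed point.

\subsection{Generalization in Deep LDA}
Fix a measurable set $A\subset\R^d\times\{\pm1\}$ of probability $\eta>0$, for instance the set of mislabeled examples. A collapsed network has $yf(x)=1$ at every training point in $A$. We study how often it is at least as confident at a fresh point of $A$:
\[
\pi_A(f)=\Prob\big(yf(x)\ge1\ \big|\ (x,y)\in A\big).
\]
Since $T_v(cu)=c\,T_{c^{L-2}v}u$ for $c>0$, rescaling $u$ rescales its collapsed points and leaves their scores unchanged. So we take $\sigma=1$.

\subsubsection{Redrawing the Initialization}
Fix the sample and let $Z(u)=\int_Ve^{-\Psi_u(v)}dv$. Given $u$, draw $v\in V$ with density $e^{-\Psi_u(v)}/Z(u)$ and put $u'=T_vu$. (If $m=0$, put $u'=u$.) The joint density of $(u,v)$ is proportional to
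\[
e^{-\|u\|^2/2}\,e^{-\|T_vu\|^2/2}/Z(u).
\]
The involution $(u,v)\mapsto(T_vu,-v)$ preserves Lebesgue measure by Lemma~\ref{lem:cons}(c). It also preserves this density, because $Z(T_vu)=Z(u)$. This has two consequences.
\begin{itemize}
\item[(R1)] The point $u'$ is standard Gaussian for every sample. Hence \textbf{$u'$ is independent of the sample}.
\item[(R2)] Given the sample and $u'$, we have $u=T_vu'$, where $v\in V$ has density $e^{-\Psi_{u'}(v)}/Z(u')$.
\end{itemize}
Write $E=\frac12\|u\|^2$ and $E_0=\min_V\Psi_u=\min_V\Psi_{u'}$. Let the columns of $U$ be an orthonormal basis of $V$. By the Cauchy--Binet formula,
\begin{equation}\label{eq:CB}
\detV(h):=\det\big(U^\top\diag(h)U\big)=\sum_{|S|=m}c_S\prod_{i\in S}h_i,
\qquad c_S\ge0,\quad\sum_Sc_S=1 .
\end{equation}
This averaging is what keeps the dimension $d$ out of our estimates. The next lemma is proved in Appendix~\ref{app:typ}.

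\begin{lemma}\label{lem:typ}
Fix a sample with $m\ge1$.
\begin{itemize}
\item[(a)] Given $u'$, the variable $E$ has a density, which at $\ell>E_0$ is at most $n/(\ell-E_0)$.
\item[(b)] There is $C_0=C_0(L)$ such that, with probability at least $1-C/n$,
\begin{equation}\label{eq:typ}
\tfrac12n^{-5}\le E-E_0\le4n,\qquad\frac{e^{-E}}{Z(u)}\ge e^{-C_0n},\qquad\detV h(u)\le e^{C_0n}.
\end{equation}
\end{itemize}
\end{lemma}

We call a generic $u$ that satisfies eq.~\eqref{eq:typ} \emph{typical}. Conservation of the norm forces the trained point to have a large symmetric neighborhood in which the redrawn point can land.

\begin{lemma}\label{lem:nbhd}
Let $u$ be typical, and let $u^*=T_{v^*}u$ with $v^*\in V$ and $\|u^*\|=\|u\|$. There is a compact set $Q=-Q\subset V$ with $\vol Q\ge e^{-Cn}$ on which $|\Psi_{u^*}-E|\le Cn$.
\end{lemma}
\begin{proof}
Let $\bar u=T_{\bar v}u$, where $\bar v$ minimizes $\Psi_u$ on $V$. Then $\Pi w(\bar u)=0$. If $g\ge0$ is convex and $\psi=g^2/2$ is smooth, the tangent inequality for $g$ gives
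\[
\psi(\tau)-\psi(0)-\tau\psi'(0)\ge\tfrac12\big(g(\tau)-g(0)\big)^2 .
\]
Apply this to $g(\tau)=\|\phi_\tau(\bar u_i)\|$ and sum over $i$. For a displacement in $V$ the linear terms add up to zero. So both $\tilde u=u$ and $\tilde u=u^*$ satisfy
\[
\sum_i(\|\tilde u_i\|-\|\bar u_i\|)^2\le2(E-E_0)\le8n .
\]
The numbers $r_i=\big|\|u_i^*\|-\|u_i\|\big|$ therefore have $\sum_ir_i^2\le32n$. By Cauchy--Schwarz, $\prod_{i\in S}(1+r_i)\le e^{6n}$ whenever $|S|=m$. Since $h_i(u^*)\le(1+r_i)^{2L}h_i(u)$, eq.~\eqref{eq:CB} gives
\begin{equation}\label{eq:detstar}
\detV h(u^*)\le e^{12Ln}\detV h(u)\le e^{Cn}.
\end{equation}

Put $H=\diag(h(u^*))^{1/2}$ and
\[
Q=\{v\in V:\ \|Hv\|_\infty\le1,\ \|Hv\|^2\le16n\}.
\]
Let $G$ be a standard Gaussian vector of the subspace $HV$. Its coordinates have variances at most $1$ and total variance $m$. Also $\Prob(|G_i|>1)\le\min(\Var G_i,\frac12)$. \v Sid\'ak's inequality \cite{Sidak} states that $\Prob(\|G\|_\infty\le1)\ge\prod_i\Prob(|G_i|\le1)$ for every centered Gaussian vector. As $1-x\ge e^{-2x}$ on $[0,\frac12]$, this product is at least $e^{-2n}$. Markov's inequality gives
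\[
\Prob(\|G\|^2>16n)\le2^{m/2}e^{-4n}\le\tfrac12e^{-2n}.
\]
The density of $G$ is at most $1$, so $\vol(HQ)\ge\frac12e^{-2n}$. By eq.~\eqref{eq:detstar},
\[
\vol Q=\vol(HQ)\,\big(\detV h(u^*)\big)^{-1/2}\ge e^{-Cn}.
\]
For $v\in Q$, Lemma~\ref{lem:cons}(d) gives $\Psi_{u^*}(v)+\Psi_{u^*}(-v)\le2E+16Ln$. Each of the two terms is at least $E_0\ge E-4n$, so each is within $Cn$ of $E$. \qed
\end{proof}

\subsubsection{Counting Active Constraints}
Fix $\varepsilon\in(0,\frac12]$, a generic $u'$, a level $\ell\in\R$, a sign $s$, and an index set $J\subset\{1,\dots,n\}$ of size $N\ge1$. Let $\mathcal B(u',\ell,s,J)$ be the following event for the sample. The examples indexed by $J$ lie in $A$, both labels occur outside $J$, and there is $\lambda\in\R^n$ with $\sum_j\lambda_j=0$ such that $v=\sum_j\lambda_jx_j$ and $w=w(T_vu')$ satisfy
\begin{gather*}
\Psi_{u'}(v)=\ell,\qquad s\ip w\Delta>0,\qquad\cL(w)=0,\\
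sy_j\lambda_j\le0\ \ (j\in J),\qquad\pi_A(f_w)\le\varepsilon .
\end{gather*}

\begin{lemma}\label{lem:count}
$\Prob\big(\mathcal B(u',\ell,s,J)\big)\le(8\varepsilon)^N$.
\end{lemma}
\begin{proof}
Fix the examples outside $J$, which we call the base, and assume that they carry both labels. Consider any finite pool of further examples.

A \emph{solution} consists of a zero-sum vector $\lambda$ indexed by the base and the pool, a number $\rho>0$, and an affine function $f$, subject to three conditions. First, $v=\sum_j\lambda_jx_j$ satisfies $\Psi_{u'}(v)=\ell$ and $w(T_vu')=s\rho\nabla f$. Second, $f(x_j)=y_j$ on the base. Third, on the pool,
\[
\mu_j:=-sy_j\lambda_j\ge0,\qquad\delta_j:=1-y_jf(x_j)\ge0,\qquad\mu_j\delta_j=0 .
\]

We claim that all solutions have the same $f$. Suppose that two solutions have $v\ne\tilde v$. Eq.~\eqref{eq:strict}, used in both directions, gives
\[
s\sum_j(\tilde\lambda_j-\lambda_j)f(x_j)<0,\qquad s\sum_j(\lambda_j-\tilde\lambda_j)\tilde f(x_j)<0 .
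\]
When we add these inequalities the base terms cancel, leaving
\[
0>\sum_{\text{pool}}(\mu_j-\tilde\mu_j)(\tilde\delta_j-\delta_j)=\sum_{\text{pool}}(\mu_j\tilde\delta_j+\tilde\mu_j\delta_j)\ge0 .
\]
This is impossible, so $v=\tilde v$. Then $f$ and $\tilde f$ are affine functions of the same linear form. They agree at two base points with opposite labels, so they are equal.

Now draw a pool of $M=\lfloor N/\varepsilon\rfloor$ independent examples from the law conditioned on $A$. For an $N$-subset $I$ of the pool, let $\mathcal E_I$ be the event that two things happen. Placing $I$ in the positions $J$ gives a sample in $\mathcal B$, and its score $f$ has $yf(x)<1$ at all other pool points. This score is determined by the base and $I$, by the claim applied to the pool $I$.

On $\mathcal E_I$, extending $\lambda$ by zeros gives a solution for the whole pool, with $I=\{j:\delta_j=0\}$. By the claim, the events $\mathcal E_I$ are disjoint.

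Let $P$ be the probability of $\mathcal B$ given the base and given that the examples in $J$ lie in $A$. Since $\pi_A(f)\le\varepsilon$ on $\mathcal B$, we have $\Prob(\mathcal E_I)\ge P(1-\varepsilon)^M\ge4^{-N}P$. There are $\binom MN\ge(M/N)^N\ge(2\varepsilon)^{-N}$ subsets $I$. Hence $P\le(8\varepsilon)^N$. \qed
\end{proof}

\subsubsection{Label Noise Is Reproduced}
Comparing the two estimates gives the main result.

\begin{theorem}\label{thm:main}
For each depth $L\ge1$ there is a constant $C_L$ with the following property. Take any $d$, $n$ and $\sigma>0$, any distribution on $\R^d\times\{\pm1\}$, and any measurable set $A$ of probability $\eta>0$. With probability at least $1-C_L/(\eta n)$ over the sample and the Gaussian initialization, the score $f$ of every collapsed point satisfies
\begin{equation}\label{eq:main}
\Prob\big(yf(x)\ge1\ \big|\ (x,y)\in A\big)\ge e^{-C_L/\eta}.
\end{equation}
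On this event, eq.~\eqref{eq:main} holds for the limit of Deep LDA whenever the sample is collapsible.
\end{theorem}
\begin{proof}
We may assume $\eta n\ge24$. Let $N=\lceil\eta n/8\rceil$ and $B=\{j:(x_j,y_j)\in A\}$. Chebyshev's inequality gives $\Prob(|B|<\eta n/2)\le4/(\eta n)$.

For $\varepsilon\le1/8$, let $\mathcal F$ be the event that $|B|\ge\eta n/2$, that $u$ is typical, and that some collapsed point $u^*$ has a score with $\pi_A(f)\le\varepsilon$. A collapsed point exists only if $m\ge1$. So by Lemma~\ref{lem:typ}(b) it suffices to bound $\Prob(\mathcal F)$.

Fix a sample and a $u$ in $\mathcal F$, and let $s=\sign\ip{w(u^*)}\Delta$. Choose a linear map $v\mapsto\lambda(v)$ from $V$ to zero-sum vectors with $v=\sum_j\lambda_j(v)x_j$. Take $Q$ from Lemma~\ref{lem:nbhd}. Let $Q'$ be the set of $v\in Q$ such that $sy_j\lambda_j(v)\le0$ for at least half of the indices $j\in B$. For each $v\in Q$, at least one of $\pm v$ lies in $Q'$. Hence $\vol Q'\ge\frac12\vol Q$. By Lemma~\ref{lem:nbhd} and eq.~\eqref{eq:typ}, the redrawn point has the form $u'=T_{-v}u^*$ with $v\in Q'$ with probability
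\[
\int_{Q'}\frac{e^{-\Psi_{u^*}(-v)}}{Z(u)}\,dv\ge e^{-Cn}.
\]

When this happens, $u^*=T_vu'$ and $\Psi_{u'}(v)=E$, and also $|E-\frac12\|u'\|^2|\le Cn$. At least $\eta n/4\ge N+2$ indices of $B$ have $sy_j\lambda_j\le0$. We can choose $N$ of them as a set $J$ whose complement carries both labels. The sample then lies in $\mathcal B(u',E,s,J)$. Therefore
\begin{equation}\label{eq:compare}
e^{-Cn}\,\Prob(\mathcal F)\le\sum_{s=\pm1}\sum_{|J|=N}\Prob\big(\mathcal B(u',E,s,J)\cap\mathcal W\big),
\end{equation}
where $\mathcal W$ is the event that $|E-\frac12\|u'\|^2|\le Cn$ and $E-E_0\ge\frac12n^{-5}$.

Given the sample and $u'$, Lemma~\ref{lem:typ}(a) bounds the density of $E$ on $\mathcal W$ by $2n^6$. So each term of eq.~\eqref{eq:compare} is at most
\[
2n^6\,\E\int_{|\ell-\|u'\|^2/2|\le Cn}\mathbf 1_{\mathcal B(u',\ell,s,J)}\,d\ell\ \le\ Cn^7(8\varepsilon)^N .
\]
The last step uses Lemma~\ref{lem:count}, which applies because $u'$ is independent of the sample by (R1). There are at most $2^{n+1}$ terms. Hence
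\[
\Prob(\mathcal F)\le e^{C_1n}(8\varepsilon)^{\eta n/8}
\]
for some $C_1=C_1(L)$. The choice $\varepsilon=\frac18e^{-8(C_1+1)/\eta}$ gives $\Prob(\mathcal F)\le e^{-n}$. \qed
\end{proof}

Let $\operatorname{exc}(f)$ be the test error of $\sign f$ minus the Bayes error.

\begin{corollary}\label{cor:main}
Each of the following holds, for the scores of all collapsed points, with probability at least $1-C_L/(\eta n)$.
\begin{itemize}
\item[(a)] If $y$ is any function $g(x)\in\{\pm1\}$ flipped independently with probability $\eta\in(0,\frac12)$, then $\operatorname{exc}(f)\ge(1-2\eta)\,e^{-C_L/\eta}$.
\item[(b)] For any distribution and any $\gamma>0$ with $\eta:=\Prob(y\,\E[y|x]\le-\gamma)>0$, we have $\operatorname{exc}(f)\ge\gamma\eta\,e^{-C_L/\eta}$.
\end{itemize}
\end{corollary}
\begin{proof}
The excess error is the integral of $|\E[y|x]|$ over the inputs where $\sign f$ differs from the Bayes rule. For (a), take $A=\{y\ne g(x)\}$, which is independent of $x$. For (b), take $A=\{y\,\E[y|x]\le-\gamma\}$. At a point of $A$, the inequality $yf(x)\ge1$ implies that $f$ contradicts the Bayes rule. \qed
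\end{proof}

Thus \textbf{no dimension, sample size, initialization scale or weight decay makes the overfitting benign}. Theorem~\ref{thm:main} also reaches beyond Fisher's criterion. Lemma~\ref{lem:cons}(e) holds for any smooth, possibly time-dependent loss of the outputs $\ip w{x_j}$ that is invariant under a common shift and positive rescaling. This includes any smooth loss applied after full-batch normalization. If such a flow converges to a point that piles the two classes at two distinct values, that point is collapsed, and the theorem applies to its score.

\section{An Exactly Solvable Test}
We now test the bound on a model in which the limit can be computed. Let $(\xi,y)\in\R^{d_0}\times\{\pm1\}$ have a fixed law with a finite, positive definite covariance matrix. The input is $x=(\beta_n\xi,z)$, where the nuisance part $z\sim N(0,I_D/D)$ is independent of $(\xi,y)$ and $D\ge n^3$. We again take $\sigma=1$. The residual standard deviation
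\[
\nu(\alpha)=\Var\big(y-\ip\alpha\xi\big)^{1/2}
\]
is strictly convex, has a bounded gradient, and is comparable to $1+\|\alpha\|$. At a fresh example, the limiting score has the form
\[
f(x)=b_n+\ip{\alpha_n}\xi+\nu_nG,\qquad\nu_n\ge0,
\]
where $G\sim N(0,1)$ is independent of $(\xi,y)$.

Let $(\tau_i^-,\tau_i^+)\ni0$ be the maximal interval of $\phi_\tau(u_i)$. Along this curve the conserved differences of squares give
\begin{equation}\label{eq:normw}
\|\phi_\tau(u_i)\|^2\le L|w_i|^{2/L}+\|u_i\|^2 .
\end{equation}
So $w_i$ increases from $-\infty$ to $+\infty$. Its derivative $\kappa_i$ is bounded below, and is at least $L|w_i|^{2-2/L}$ by the AM--GM inequality. The interval is therefore bounded when $L\ge3$.

\begin{theorem}\label{thm:exact}
Let $s$ be as in Theorem~\ref{thm:bias}. Let $\hat\alpha$ minimize $\nu+\Omega$, in either of two cases:
\begin{itemize}
\item[(i)] $L\ge1$, $\beta_n=1$ and $\Omega=0$;
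\item[(ii)] $L\ge3$, $\beta_n=\beta/n$ for a fixed $\beta>0$, and $\Omega(\alpha)=\frac L\beta\sum_{i\le d_0}\max(s\tau_i^-\alpha_i,\,s\tau_i^+\alpha_i)$.
\end{itemize}
Then, in probability as $n\to\infty$,
\[
\alpha_n-\hat\alpha\to0,\qquad b_n-\big(\E y-\ip{\hat\alpha}{\E\xi}\big)\to0,\qquad\nu_n-\nu(\hat\alpha)\to0 .
\]
In particular, the squared test error of $f$ is $2\nu(\hat\alpha)^2+o(1)$.
\end{theorem}
\begin{proof}
Condition on $u_1,\dots,u_{d_0}$. All $O$ and $o$ terms are in probability. The sample is collapsible with probability tending to one. Let $\Xi$ and $X$ have rows $\xi_j$ and $z_j$, let $\mathbf y$ be the label vector, and let $P$ be the centering projection of $\R^n$. Write $w_\xi,w_z$ for the two blocks of $w$, and put $\zeta=PXw_z(0)$. Given $u$, the vector $Xw_z(0)$ has i.i.d.\ centered Gaussian entries of variance $1+o(1)$. Hence $\|\zeta\|^2=n+o(n)$ and $\Xi^\top\zeta=o(n)$.

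\emph{The nuisance block.} Let $v=\sum_j\lambda_jx_j$ with $\lambda=P\lambda$ and $\|\lambda\|\le3\sqrt n$. The largest column norm of $X$ is $O(\sqrt{(n+\log D)/D})$. So the nuisance entries of $v$ are uniformly $O(D^{-1/6})$. Also $\max_i\|u_i\|=O(\log D)$. By the speed bound in the proof of Lemma~\ref{lem:cons}(d), each nuisance $\kappa_i$ changes by $o(1)$, uniformly in $i$ and $\lambda$.

At initialization $\E\kappa_i=L$. The matrices $XX^\top-I$ and $X\diag(\kappa)X^\top-LI$ have expected squared Frobenius norm $O(n^2/D)$. So $X\diag(\kappa)X^\top=LI+o(1)$ in operator norm, on the whole ball. Let $\Theta(\lambda)$ be the nuisance part of $\Psi_u(v)-\Psi_u(0)$. Integrating gives, uniformly on the ball,
\begin{equation}\label{eq:quad}
\begin{aligned}
Xw_z&=Xw_z(0)+L\lambda+o(\sqrt n),\qquad\|w_z\|^2=(1+o(1))D,\\
\Theta(\lambda)&=\tfrac12\|\zeta+L\lambda\|^2-\tfrac n2+o(n).
\end{aligned}
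\end{equation}
On the boundary sphere $\Theta\ge\frac32n-o(n)$, while the other $d_0$ coordinates contribute at least $-O(1)$. By convexity, the vector $\lambda$ that represents $v^*$ lies inside the ball. From now on $\lambda$ is this vector.

\emph{Conservation.} Let $\rho=|\ip{w^*}\Delta|/2$. Then $\alpha_n=s\beta_nw^*_\xi/\rho$ and $\nu_n=(1+o(1))/\rho$. Interpolation and eq.~\eqref{eq:quad} give
\begin{equation}\label{eq:resid}
\zeta+L\lambda=s\rho\,P(\mathbf y-\Xi\alpha_n)+o(\sqrt n).
\end{equation}
By the law of large numbers, $\|P(\mathbf y-\Xi\alpha)\|=(1+o(1))\sqrt n\,\nu(\alpha)$ uniformly in $\alpha$. Hence $\rho\,\nu(\alpha_n)=O(1)$ and $w^*_\xi=O(1/\beta_n)$. In both cases, eq.~\eqref{eq:normw} shows that the first $d_0$ coordinates contribute $o(n)$ to $\Psi_u(v^*)$. Conservation now forces $\Theta(\lambda)=o(n)$. Therefore
\begin{equation}\label{eq:double}
\rho\,\nu(\alpha_n)\to1,\qquad\nu_n/\nu(\alpha_n)\to1 .
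\end{equation}

\emph{The informative block.} We have $v^*_\xi=\beta_n\Xi^\top\lambda$. Multiplying eq.~\eqref{eq:resid} by $s\,\Xi^\top/n$ and using eq.~\eqref{eq:double} gives
\[
g_n:=\frac{sL}{n\beta_n}v^*_\xi=-\nabla\nu(\alpha_n)+o(1).
\]
In case (i), $w^*_\xi=O(1)$ and the $\kappa_i$ with $i\le d_0$ are bounded below. So $v^*_\xi=O(1)$ and $g_n\to0$.

In case (ii), $v_i^*\in(\tau_i^-,\tau_i^+)$ gives $\ip{g_n}{\hat\alpha}\le\Omega(\hat\alpha)$. With $\pm$ the sign of $w_i^*$,
\[
\Omega(\alpha_n)-\ip{g_n}{\alpha_n}=\frac L{n\rho}\sum_{i\le d_0}|w_i^*|\,|\tau_i^\pm-v_i^*|=o(\nu(\alpha_n)).
\]
Here we used that $w_i^*=O(n)$, and that the bounded factor $|\tau_i^\pm-v_i^*|$ tends to zero as $|w_i^*|\to\infty$.

In both cases, convexity of $\nu$ now yields
\[
\nu(\hat\alpha)+\Omega(\hat\alpha)\ge(1-o(1))\,\nu(\alpha_n)+\Omega(\alpha_n).
\]
The function $\nu+\Omega$ is strictly convex and coercive, so $\alpha_n-\hat\alpha\to0$. Eq.~\eqref{eq:double} gives the limit of $\nu_n$. By eq.~\eqref{eq:quad} the entries of $Xw_z^*$ have mean $o(1)$. Averaging the equations $f(x_j)=y_j$ then gives the limit of $b_n$. \qed
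\end{proof}

The factor two is caused by the objective. In case (i), consider the affine interpolant with the smallest $\|w\|$. It minimizes $\|\alpha\|^2+(1+o(1))n\nu(\alpha)^2$, and its nuisance weights have norm $O(\sqrt n)=o(\sqrt D)$. So it has the same limit $\hat\alpha$ and no Gaussian term. In case (ii), $\hat\alpha$ is a population square-root Lasso \cite{Belloni} with random one-sided weights. This gives a precise sense in which depth induces sparsity, although the error is still doubled.

Finally, let $\xi$ be a uniform sign and let $y$ be $\xi$ flipped with probability $\eta$. In case (i), $\hat\alpha=1-2\eta$ and $\nu(\hat\alpha)^2=4\eta(1-\eta)$. At every depth,
\[
\operatorname{exc}(f)\to(1-2\eta)\,\Prob\Big(G>\frac{1-2\eta}{2\sqrt{\eta(1-\eta)}}\Big).
\]
For $\eta\le\frac14$ this is at most $(1-2\eta)e^{-1/(32\eta)}$. So \textbf{the order $1/\eta$ of the exponent in Corollary~\ref{cor:main} is optimal}. At $\eta=0.2$, the test error of Deep LDA tends to about $0.336$, while that of the minimum-norm interpolant tends to $0.2$.

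\section{Conclusion}
On a diagonal linear network, the quantity conserved by Deep LDA plays two roles. It is the convex potential that selects the limit, and it is the energy of the Gaussian initialization. Together these prevent the trained network from confining the effect of noisy labels to the training set. At a fixed depth and a small flip rate $\eta$, the best asymptotic excess error over all distributions with collapsible samples is $e^{-\Theta(1/\eta)}$.

The results concern two classes, diagonal layers and gradient flow run to its limit, and we have not optimized $C_L$. Theorem~\ref{thm:main} uses the Gaussian law, so it makes no claim about balanced initialization. It also does not cover early stopping, finite step sizes, which increase the norm, or trainable nonlinear layers. Whether these can restore benign overfitting is left open.

\appendix
\section{Proof of the Typicality Lemma}\label{app:typ}
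We prove Lemma~\ref{lem:typ}. Write $\Psi$ for $\Psi_{u'}$ restricted to $V$, $\bar v$ for its minimizer, and $Z=Z(u')=Z(u)$.

\subsection{The Law of the Level}
Let $F(\ell)=\vol\{\Psi\le\ell\}$. Contracting sublevel sets towards $\bar v$ and using convexity shows that $F(\ell)/(\ell-E_0)^m$ is nonincreasing. Since $F$ is nondecreasing, it is locally Lipschitz on $(E_0,\infty)$, with $F'\le mF/(\ell-E_0)$. By (R2), $E$ has density $e^{-\ell}F'(\ell)/Z$. As $e^{-\ell}F(\ell)\le Z$, part (a) follows.

The upper bound on $E-E_0$ is a standard property of log-concave laws (compare \cite{FMW}). Convexity gives $\Psi(\bar v+v/2)-E_0\le\frac12(\Psi(\bar v+v)-E_0)$. A change of variables then gives $\E[e^{(E-E_0)/2}\mid u']\le2^m$. Hence $\Prob(E-E_0>4n)\le e^{-n}$.

For the lower bound, fix a unit vector $\theta\in V$. Put $b_i=\prod_{k\ge2}u_i^{(k)}$, with $b_i=1$ if $L=1$, so that $\E|b_i|^{-1/2}\le C$. Given $b$, the variable $\ip{w(u)}\theta$ is $N(0,\sum_i\theta_i^2b_i^2)$. By Jensen's inequality,
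\[
\E|\ip{w(u)}\theta|^{-1/2}\le C\sum_i\theta_i^2\,\E|b_i|^{-1/2}\le C .
\]
Also $\E\sum_ih_i(u)\theta_i^2\le C$. So with probability at least $1-C/n$ we have $|\ip{w(u)}\theta|\ge n^{-2}$ and $\sum_ih_i(u)\theta_i^2\le n$. Apply Lemma~\ref{lem:cons}(d) to $v=\pm n^{-3}\theta$, with the sign that makes the linear term negative. This gives $E_0\le E-\frac L2n^{-5}$.

\subsection{The Determinant and the Density}
By eq.~\eqref{eq:CB} and independence, $\E\detV h(u)\le C^m$. Since $\kappa_i\ge b_i^2$, eq.~\eqref{eq:CB} and Jensen's inequality also give
\[
\E\big(\detV\kappa(u)\big)^{-1/4}\le\sum_Sc_S\prod_{i\in S}\E|b_i|^{-1/2}\le C^m .
\]
So there is $C_2=C_2(L)$ such that $\detV h(u)\le e^{C_2n}$ and $\detV\kappa(u)\ge e^{-C_2n}$, with probability at least $1-2e^{-n}$.

The $w_i(u)$ are independent and centered, with variance $1$ and fourth moment $3^L$. Thus $\|\Pi w(u)\|^2$ has mean $m$ and variance at most $3^Lm$. It follows that
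\[
\mathcal H=\{u:\ \|\Pi w(u)\|^2\le2n,\ \detV\kappa(u)\ge e^{-C_2n}\}
\]
has probability at least $1-C/n$. By Lemma~\ref{lem:cons}(a), the map $v\mapsto\Pi w(T_vu')$ is injective on its domain in $V$, with Jacobian determinant $\detV\kappa(T_vu')$. A ball of radius $\sqrt{2n}$ in $V$ has volume at most $e^n(2\pi)^{m/2}\le e^{2n}$. Therefore
\[
\vol\{v\in V:T_vu'\in\mathcal H\}\le e^{(C_2+2)n}.
\]
By (R2), $e^{-E}/Z$ is the value of the conditional density at the sampled point. So
\[
\Prob\big(u\in\mathcal H,\ e^{-E}/Z<e^{-(C_2+3)n}\big)\le e^{-n}.
\]
This proves (b) with $C_0=C_2+3$. \qed

\section{The Limit under Balanced Initialization}\label{app:bal}
Let $L\ge2$ and $q=2/L$. Suppose that all layers start equal and positive, as in \cite{Li}. For $w>0$ and nonzero $z\ge0$, define
\[
R(w,z)=\begin{cases}
\dfrac12\displaystyle\sum_iz_i\log\dfrac{z_i\|w\|_1}{w_i\|z\|_1},&L=2,\\[10pt]
\dfrac1{L-2}\Big(\displaystyle\sum_iw_i^{q-1}z_i-\|w\|_q^{q-1}\|z\|_q\Big),&L\ge3 .
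\end{cases}
\]
This function is positively homogeneous in $z$. By the log-sum and reverse Minkowski inequalities, it is nonnegative and vanishes only on the ray of $w$. For the same reason it is strictly convex in $z$ on any hyperplane that misses the origin.

\begin{proposition}
Let $w^0=w(0)$ and $s=\sign\ip{w^0}\Delta\ne0$. Let $\mathcal Z$ be the set of minimizers of $z^\top S_wz$ over $\{z\ge0:\ip z\Delta=s\}$. Then $w(t)$ converges to a positive multiple of the unique minimizer of $R(w^0,\cdot)$ on $\mathcal Z$.
\end{proposition}
\begin{proof}
The feasible set projects onto a closed polyhedron in $V$, on which the objective is strictly convex and coercive. So $\mathcal Z$ is nonempty and $\Pi$ is constant on it.

The layers stay equal and positive, $\|w\|_q$ is conserved, and $\dot w_i=Lw_i^{2-q}\dot v_i$, with $v(t)\in V$ as in Lemma~\ref{lem:cons}(e). Integration gives
\begin{equation}\label{eq:bal}
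R(w(t),z)=R(w^0,z)-\ip{v(t)}z .
\end{equation}
If $w(t_k)\to z$, then $R(w(t_k),z)\to0$, and so $R(w^0,z)=\lim_k\ip{v(t_k)}z$. If also $\Pi z=0$, then $z$ would be a positive multiple of $w^0$, contradicting $s\ne0$. Hence $\Pi w(t)$ stays away from zero, eq.~\eqref{eq:gap} holds, and the flow is global.

For $z\in\mathcal Z$, eq.~\eqref{eq:grad} and Cauchy--Schwarz give
\[
\frac d{dt}\ip{v(t)}z\ge\frac{2\sqrt{\cL(w)}}{|\ip w\Delta|}\Big(\sqrt{\cL(w)}-\sqrt{\cL(z)}\Big).
\]
By eq.~\eqref{eq:bal}, $\ip{v(t)}z$ is bounded above. So the decreasing loss tends to $\cL(z)$. Every limit point is therefore a positive multiple of some $z^*\in\mathcal Z$. For all $z\in\mathcal Z$,
\[
R(w^0,z^*)=\lim_k\ip{v(t_k)}{z^*}=\lim_k\ip{v(t_k)}z\le R(w^0,z).
\]
This determines $z^*$, and the conservation law determines the multiple. \qed
\end{proof}

For a constant $w^0$ and $L\ge3$, the regularizer is proportional to the arithmetic mean of $z$ minus its power mean of order $2/L$. If $S_w$ is positive definite, $\mathcal Z$ is a single point, so the limiting direction is the same at all depths $L\ge2$. This is consistent with the experiments in \cite{Li}, where most of the change in sparsity occurs at $L=2$.

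\end{document}
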